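# A regularized Newton method that converges superlinearly on every coercive subanalytic function with locally Lipschitz Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract**

Karas, Santos and Svaiter gave algebraic rules for the regularization parameter of Newton's method. They proved stationarity of the accumulation points, and quadratic convergence near a minimizer with positive definite Hessian. We supplement their rule with a negative curvature step and with at most one auxiliary step per iteration, which serves to follow a Tikhonov path. Both conclusions are retained when the Hessian is locally Lipschitz. If the function is also subanalytic (for instance real analytic or semialgebraic) and has bounded sublevel sets, the iterates converge from every starting point, and the gradient norm falls below $\varepsilon$ after $O(\log\log(1/\varepsilon))$ iterations and linear systems. This requires no convexity, nondegeneracy, isolation of the solution or restriction on the Łojasiewicz exponent. The constants depend on the function and on the run, and exact arithmetic is assumed.

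**Keywords:** unconstrained minimization; Newton's method; regularization; singular Hessian; superlinear convergence; subanalytic functions.

**AMS Classification:** 90C30, 49M15, 32B20.

## Introduction

Regularization makes Newton's method globally convergent, but it does not make it fast when the Hessian is singular at the solution. Karas, Santos and Svaiter [14] use the direction $-(\nabla^2f(x)+\mu I)^{-1}\nabla f(x)$. They compute $\mu$ explicitly from the gradient norm, the smallest eigenvalue of the Hessian and an estimate of the Hessian's Lipschitz constant. If that estimate stays away from zero, all accumulation points are stationary [14, Theorem 3.3]. Their smallest admissible $\mu$ gives quadratic convergence near a stationary point with positive definite Hessian [14, Theorem 3.6]. Without positive definiteness the convergence can be sublinear, already for $x^4$.

The worst-case theory has since been completed. The bound $O(\varepsilon^{-3/2})$ of cubic regularization [19] is optimal [4]. Quadratic regularization combined with negative curvature steps attains it up to a logarithm [11] or exactly [12, 23]. The method of [23] is also quadratically convergent when the limiting Hessian is positive definite.

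Singular solutions are less well understood. Known superlinear results for Newton-type methods assume an error bound [15, 21] or a small exponent in the Łojasiewicz inequality $|f(x)-f(x_\star)|^\theta\le C\|\nabla f(x)\|$. For cubic regularization the rate is superlinear if $\theta<2/3$, linear if $\theta=2/3$, and only sublinear beyond [22]. Under fourth-order growth, adaptive gradient steps converge nearly linearly [6]. Tensor methods [8] and deflation [16] handle further degenerate cases, but they need higher derivatives and, respectively, uniform convexity or an isolated solution.

We consider the problem

$$\min_{x\in\mathbb R^n}f(x),$$

where, throughout, $f$ is twice differentiable and $\nabla^2f$ is locally Lipschitz. We propose a deterministic descent method that uses derivatives up to order two and has the following properties.

(i) Its accumulation points are second-order stationary. If the Hessian is globally Lipschitz and $f$ is bounded below, at most $O(\varepsilon^{-3/2})$ iterates have gradient norm above $\varepsilon$.

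(ii) It converges q-quadratically near any stationary point with positive definite Hessian.

(iii) If $f$ is subanalytic and has bounded sublevel sets, then for every starting point the iterates converge and $\|\nabla f(x_k)\|\le C\exp(-c\,2^{k/P})$. The positive constants $C,c,P$ depend on $f$ and on the run.

Guarantees like (i) and (ii) are known for other methods. The contribution is (iii), which is Theorem 3.4. It covers every Łojasiewicz exponent, non-isolated solutions, and functions without a third derivative. We know of no earlier Newton-type method proved to converge even linearly on this class, or on all coercive real analytic functions.

The idea is to follow a stationary point of

$$F_{a,\nu}(x)=f(x)+\frac\nu2\|x-a\|^2 \tag{1}$$

as $\nu\to0$. For most anchors $a$, this point is an analytic function of $\tau=\nu^{1/r}$ for some integer $r$. A fixed number of regularized Newton steps and one polynomial extrapolation then pass from $\tau$ to $\tau^2$.

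Several ingredients are borrowed. Extrapolation along a penalty path goes back to Fiacco and McCormick [10], and the use of Sard's theorem to choose the anchor to Chow, Mallet-Paret and Yorke [5]. Fractional reparametrizations appear in interior point theory [1, 20]. The closest work is the power series endgame of Morgan, Sommese and Wampler [18], which extrapolates a homotopy path of an analytic system in a fractional power of its parameter. A superlinear endgame for polynomial systems of corank one is given in [13]. Endgames presuppose a path that is already being tracked near its end. What we add is a doubly exponential rate for arbitrary corank, without higher derivatives. We also prove that a descent method, knowing none of the relevant exponents, attains this rate from any starting point.

Sec. 1 collects the tools, and Sec. 2 states the algorithm. Sec. 3 contains the convergence theorems, Sec. 4 an example, and Sec. 5 the limitations of the result.

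## 1 Preliminary results

Norms are Euclidean or induced by the Euclidean norm. We write $\lambda_{\min}$ and $\sigma_{\min}$ for the smallest eigenvalue and singular value. A point is *second-order stationary* if the gradient vanishes there and the Hessian is positive semidefinite. Below, $\varphi$ is any function with locally Lipschitz Hessian.

**Lemma 1.1** (See [7, Lemmas 4.1.12 and 4.1.14]). *If $\nabla^2\varphi$ is $L$-Lipschitz on $[x,x+s]$, $g=\nabla\varphi(x)$ and $H=\nabla^2\varphi(x)$, then*

$$\|\nabla\varphi(x+s)-g-Hs\|\le\frac L2\|s\|^2,\qquad \varphi(x+s)\le\varphi(x)+\langle g,s\rangle+\frac12\langle Hs,s\rangle+\frac L6\|s\|^3 .$$

The next lemma is a convenient form of the classical local theory of Newton's method.

**Lemma 1.2.** *Let $\nabla^2\varphi$ be $L$-Lipschitz on the closed unit ball around $z$, and let $\sigma_{\min}(\nabla^2\varphi(z))\ge\sigma>0$.*

1. *If $\nabla\varphi(z)=0$ and $\|u-z\|\le\min\{1,\sigma/(2L)\}$, then $u^+=u-\nabla^2\varphi(u)^{-1}\nabla\varphi(u)$ is well defined and $\|u^+-z\|\le(L/\sigma)\|u-z\|^2$.*
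2. *If $\|\nabla\varphi(z)\|\le\min\{\sigma/2,\sigma^2/(4L)\}$, then $\varphi$ has a stationary point within distance $2\|\nabla\varphi(z)\|/\sigma$ of $z$.*

*Proof.* In item 1 we have $\sigma_{\min}(\nabla^2\varphi(u))\ge\sigma/2$. Apply Lemma 1.1 to

$$\nabla^2\varphi(u)(u^+-z)=\nabla\varphi(z)-\nabla\varphi(u)-\nabla^2\varphi(u)(z-u).$$

For item 2, put $\rho=2\|\nabla\varphi(z)\|/\sigma\le1$. On the closed ball of radius $\rho$ around $z$, the map $u\mapsto u-\nabla^2\varphi(z)^{-1}\nabla\varphi(u)$ has Lipschitz constant at most $L\rho/\sigma\le1/2$. It moves $z$ by at most $\rho/2$, so it maps the ball into itself and has a fixed point. □

We now define the descent step. Fix $\delta>0$ and a point $x$ that is not second-order stationary for $\varphi$. Let $g=\nabla\varphi(x)$, $H=\nabla^2\varphi(x)$ and $\lambda=\lambda_{\min}(H)$. Given $M>0$, define $(\mu,s)$ as follows.

**(N)** If $\lambda\ge-\sqrt{M\|g\|}$, let

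$$\mu=\frac{\sqrt{\lambda^2+4M\|g\|}-\lambda}{2},\qquad s=-(H+\mu I)^{-1}g.$$

**(C)** Otherwise let $\mu=-\lambda$ and $s=(\mu/M)v$, where $v$ is a unit eigenvector for $\lambda$ with $\langle g,v\rangle\le0$.

Rule (N) is the rule $\mu^-$ of [14], and the switch to (C) follows [11]. We try $M=\delta,2\delta,4\delta,\dots$ until

$$\varphi(x+s)\le\varphi(x)-\frac\mu3\|s\|^2,\qquad\|\nabla\varphi(x+s)\|\le3\mu\|s\|, \tag{2}$$

and then set $\operatorname{Step}(\varphi,x)=x+s$.

**Proposition 1.3.** *The search terminates, and $\varphi(x)-\varphi(x+s)\ge\delta\|s\|^3/3$. In case (N), $\mu\le2\sqrt{M\|g\|}$. For each compact set $X$ there are constants $\bar L,C$ such that, if $x\in X$, the accepted trial satisfies*

$$M\le\bar L,\qquad\|g\|\le C\|s\|,\qquad-\lambda\le C\|s\|^{1/2}. \tag{3}$$

*If $\nabla^2\varphi$ is globally $L$-Lipschitz, then $M\le\max\{\delta,2L\}$ for every $x$.*

*Proof.* In case (N) we have $g\ne0$, $\mu>0$, $\lambda+\mu>0$ and $\mu(\lambda+\mu)=M\|g\|$. Hence $\|s\|\le\|g\|/(\lambda+\mu)=\mu/M$. Since $\mu$ decreases with $\lambda$, we also have $\mu\le2\sqrt{M\|g\|}$. In case (C), $\|s\|=\mu/M$ and $\|g\|<\mu^2/M=\mu\|s\|$. In both cases $\langle g,s\rangle\le0$, and

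$$M\|s\|\le\mu,\qquad\langle g,s\rangle+\frac12\langle Hs,s\rangle\le-\frac\mu2\|s\|^2,\qquad\|g+Hs\|\le2\mu\|s\|. \tag{4}$$

Every trial satisfies $\|s\|\le2\sqrt{\|g\|/\delta}+|\lambda|/\delta$. So all trial points issued from $X$ lie in one ball containing $X$, on which $\nabla^2\varphi$ has some Lipschitz constant $L$. By (4) and Lemma 1.1, (2) holds as soon as $M\ge L$. Thus $M\le\bar L:=\max\{\delta,2L\}$. The decrease follows from (2) and $\mu\ge\delta\|s\|$.

Finally, $H$, $\mu$ and $s$ are bounded for $x\in X$. In case (N), $\|g\|\le(\|H\|+\mu)\|s\|$ and $-\lambda\le\sqrt{\bar L\|g\|}$. In case (C), $\|g\|\le\mu\|s\|$ and $-\lambda\le\bar L\|s\|$. This gives (3). □

A function is *subanalytic* if its graph is a subanalytic set [2]. Real analytic and semialgebraic functions are examples. We call a set or map *tame* if it is globally subanalytic, and use the following standard facts.

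**(S1)** [9] Semialgebraic sets and compact subanalytic sets are tame. So is every set defined from tame sets by a first-order formula. In particular, if $f$ is subanalytic, the restrictions of $f,\nabla f,\nabla^2f$ to a closed ball are tame.

**(S2)** [9] A tame subset of $\mathbb R$ is a finite union of points and intervals. A discrete tame set is finite, and a tame set of measure zero is nowhere dense. If a tame subset of $\mathbb R^n\times(0,1)$ has finite fibers over $(0,1)$, then over some interval $(0,\nu_0)$ it is a finite union of graphs of tame maps.

**(S3)** (Puiseux expansion; see [24].) If $\xi:(0,\nu_0)\to\mathbb R^n$ is bounded and tame, there are an integer $d\ge1$ and a map $\zeta$, analytic near $0$, with $\xi(\nu)=\zeta(\nu^{1/d})$ for all small $\nu>0$.

**(S4)** [2, Theorem 6.4] Let $u,v$ be continuous tame functions on a compact set, with $u^{-1}(0)\subset v^{-1}(0)$. Then $|u|\ge c|v|^N$ for some $c>0$ and some integer $N\ge1$.

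**(S5)** [3, Theorem 3.1] If $f$ is $C^1$ and subanalytic and $\nabla f(\bar x)=0$, then $|f(x)-f(\bar x)|\le C\|\nabla f(x)\|$ near $\bar x$ for some $C$. This is a weak form of the Łojasiewicz gradient inequality.

These facts determine the shape of the Tikhonov paths.

**Proposition 1.4.** *Let $f$ be subanalytic and let $K$ be a closed ball. There is a nowhere dense set $E\subset\mathbb R^n$ of measure zero with the following property. For each $a\notin E$ there are $\nu_0\in(0,1)$, integers $\kappa,d\ge1$ and finitely many maps $\zeta_i$, analytic near $[0,\nu_0^{1/d}]$, such that for all $\nu\in(0,\nu_0]$:*

1. *if $x\in K$ and $\|\nabla F_{a,\nu}(x)\|\le\nu^\kappa$, then $\sigma_{\min}(\nabla^2F_{a,\nu}(x))\ge\nu^\kappa$;*
2. *the stationary points of $F_{a,\nu}$ in $K$ are exactly the points $\zeta_i(\nu^{1/d})$.*

*Proof.* Let $Z$ be the set of $(a,\nu)\in\mathbb R^n\times(0,1)$ for which $F_{a,\nu}$ has a stationary point in $K$ with singular Hessian. This set is tame. If $(a,\nu)\in Z$, then $a$ is a critical value of the $C^1$ map $x\mapsto x+\nabla f(x)/\nu$. By the theorems of Sard and Fubini, $Z$ has measure zero.

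Let $E$ be the set of $a$ whose section $Z_a=\{\nu:(a,\nu)\in Z\}$ contains an interval. Then $E$ is tame and has measure zero, so it is nowhere dense. For $a\notin E$ the section $Z_a$ is finite, and we choose $\nu_0$ with $Z_a\cap(0,\nu_0]=\emptyset$.

On $K\times[0,\nu_0]$, the continuous tame function $\|\nabla F_{a,\nu}(x)\|+|\det\nabla^2F_{a,\nu}(x)|$ can vanish only where $\nu=0$. Apply (S4) with $v=\nu$, and use $|\det A|\le\sigma_{\min}(A)\|A\|^{n-1}$. After decreasing $\nu_0$, we obtain

$$\|\nabla F_{a,\nu}(x)\|+\sigma_{\min}(\nabla^2F_{a,\nu}(x))\ge c\,\nu^N\ge2\nu^{N+1}.$$

This proves item 1 with $\kappa=N+1$.

For each $\nu\in(0,\nu_0]$, the stationary points in $K$ form a compact set of nondegenerate points, hence a finite set. Item 2 follows from (S2) and (S3), after decreasing $\nu_0$ again and taking a common denominator $d$. □

## 2 The algorithm

The method consists of a main loop and an auxiliary procedure, the *tracker*. For an integer $r\ge1$ put

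$$w=r^2,\qquad q=4w+2,\qquad J=\lceil\log_2(2q+7)\rceil,\qquad P(r)=(q+1)J .$$

The Newton correction for (1) is

$$\mathcal N_{a,\nu}(u)=u-(\nabla^2f(u)+\nu I)^{-1}\big(\nabla f(u)+\nu(u-a)\big),$$

with $\mathcal N_{a,\nu}(u)=u$ if the matrix is singular. Fix a sequence $(r_\ell,a_\ell)_{\ell\ge1}$ in which every pair of $\{1,2,\dots\}\times\mathbb Q^n$ occurs infinitely often.

**Tracker.** For $\ell=1,2,\dots$ perform the following *phase*. Here $x_k$ always denotes the current iterate of the main loop.

T1. Set $(r,a)\leftarrow(r_\ell,a_\ell)$, $\tau\leftarrow2^{-\ell-1}$ and $y\leftarrow x_k$.

T2. While $\|\nabla F_{a,\tau^r}(y)\|>\tau^{4w}$, set $y\leftarrow\operatorname{Step}(F_{a,\tau^r},y)$.

T3. For $i=0,\dots,q$, set $t_i=\tau+i\tau^{2w+1}$, and obtain $u_i$ by applying $\mathcal N_{a,t_i^r}$ to $y$ exactly $J$ times.

T4. Set
$$y^+=\sum_{i=0}^q u_i\prod_{j\ne i}\frac{\tau^2-t_j}{t_i-t_j}.$$

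T5. If
$$\|y^+-y\|\le\sqrt\tau,\qquad\|\nabla f(y^+)\|\le\tau,\qquad f(y^+)\le f(x_k)+\tau, \tag{5}$$
then *propose* $y^+$, set $y\leftarrow y^+$ and $\tau\leftarrow\tau^2$, and return to T3. Otherwise end the phase.

An *operation* is one call of Step in T2 or one correction in T3. A *cycle* is one pass through T3–T5, and contains $P(r)$ operations. To *advance* the tracker is to resume it until it has completed one more operation, followed by T4–T5 if that operation is the last of a cycle.

**Algorithm 1.** Input: $x_0\in\mathbb R^n$ and $\delta>0$.

1. $k\leftarrow0$
2. **while** $x_k$ is not second-order stationary **do**
3. $\quad x_{k+1}\leftarrow\operatorname{Step}(f,x_k)$
4. $\quad$ **if** $\lambda_{\min}(\nabla^2f(x_k))^3<\|\nabla f(x_k)\|$ **then** advance the tracker
5. $\quad$ **if** a point $y^+$ has just been proposed, $f(y^+)\le f(x_{k+1})$ and $\|\nabla f(y^+)\|\le\|\nabla f(x_{k+1})\|$ **then** $x_{k+1}\leftarrow y^+$
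6. $\quad k\leftarrow k+1$
7. **end while**

We make three remarks.

i) An iteration evaluates at most two Hessians and computes at most two extreme eigenpairs. If $\nabla^2f$ is globally $L$-Lipschitz, so is $\nabla^2F_{a,\nu}$. An iteration then solves at most $2+2\log_2\max\{1,2L/\delta\}$ linear systems, and at most two if $\delta\ge L$.

ii) The point $y^+$ is the value at $\tau^2$ of the polynomial that interpolates the data $(t_i,u_i)$.

iii) The algorithm is not given $\kappa$, $d$ or a good anchor. The phases search for them, and Step 5 ensures that an unsuccessful search does no harm.

If the algorithm stops, it has found a second-order stationary point. We therefore assume that it generates an infinite sequence. Let $\lambda_k,\mu_k,s_k$ be the quantities of the accepted trial in Step 3, and put $\gamma_k=\|\nabla f(x_k)\|$.

**Proposition 2.1.** *For all $k$,*

$$f(x_k)-f(x_{k+1})\ge\frac{\mu_k}3\|s_k\|^2\ge\frac\delta3\|s_k\|^3,\qquad\gamma_{k+1}\le3\mu_k\|s_k\|.$$

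*Proof.* These inequalities hold after Step 3, by (2) and (4). Step 5 increases neither the function value nor the gradient norm. □

The next proposition shows that a cycle squares the parameter without losing the path.

**Proposition 2.2.** *Fix $a$ and $r$. Let $z$ be analytic near $[0,\bar\tau]$, and suppose that for $t\in(0,\bar\tau]$*

$$\nabla F_{a,t^r}(z(t))=0,\qquad\sigma_{\min}\big(\nabla^2F_{a,t^r}(z(t))\big)\ge t^{w-1}.$$

*Then, for all sufficiently small $\tau>0$, a cycle started with $\|y-z(\tau)\|\le\tau^{2w+1}$ produces a point $y^+$ with $\|y^+-z(\tau^2)\|\le(\tau^2)^{2w+1}$.*

*Proof.* The implied constants below do not depend on $\tau$. Let $L>0$ be a Lipschitz constant of $\nabla^2f$ on a ball containing the unit neighborhood of $z([0,\bar\tau])$. For $0<t\le\min\{\bar\tau,1/2,1/(2L)\}$, item 1 of Lemma 1.2 gives

$$\|u-z(t)\|\le t^{w}\quad\Longrightarrow\quad\|\mathcal N_{a,t^r}(u)-z(t)\|\le t^{-w}\|u-z(t)\|^2 .$$

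By induction, an initial error of at most $t^{2w}$ becomes at most $t^{w(1+2^j)}$ after $j$ corrections.

For small $\tau$ we have $\tau\le t_i\le2\tau$. Since $z$ is Lipschitz,

$$\|y-z(t_i)\|=O(\tau^{2w+1})\le t_i^{2w}.$$

Hence $\|u_i-z(t_i)\|=O(\tau^{w2^J})$.

Each weight in T4 has absolute value at most $(2\tau/\tau^{2w+1})^q=O(\tau^{-2wq})$. With the exact data $z(t_i)$, the interpolation error at $\tau^2$ would be $O(\prod_j|\tau^2-t_j|)=O(\tau^{q+1})$, because $z^{(q+1)}$ is bounded on $[0,\bar\tau]$. Therefore

$$\|y^+-z(\tau^2)\|=O\big(\tau^{q+1}+\tau^{w(2^J-2q)}\big).$$

Now $q+1=4w+3$ and $w(2^J-2q)\ge7w\ge4w+3$. The error is thus $O(\tau^{4w+3})$, which is at most $\tau^{4w+2}$ for small $\tau$. □

## 3 Convergence analysis

The first two theorems do not use subanalyticity. They show that the guarantees of [14] and the optimal worst-case order survive the addition of the tracker. The counting argument, which separates the steps that halve the gradient from the others, is adapted from [11, 17].

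**Theorem 3.1.** *Every accumulation point of $(x_k)$ is second-order stationary. If $\nabla^2f$ is globally $L$-Lipschitz and $f$ is bounded below, then, with $\bar L=\max\{\delta,2L\}$, for every $\varepsilon>0$*

$$\#\{k:\gamma_k>\varepsilon\}\le77\sqrt{\bar L}\,\big(f(x_0)-\inf f\big)\,\varepsilon^{-3/2}+1+\log_2\max\{1,\gamma_0/\varepsilon\}.$$

*Proof.* If $\bar x$ is an accumulation point, the decreasing sequence $(f(x_k))$ converges, so $s_k\to0$ by Proposition 2.1. Apply (3) on a closed ball around $\bar x$, along a subsequence converging to $\bar x$. This gives $\nabla f(\bar x)=0$ and $\lambda_{\min}(\nabla^2f(\bar x))\ge0$.

For the second assertion, call an index $k\ge1$ *slow* if $\gamma_k\ge\gamma_{k-1}/2$. We claim that for slow $k$

$$f(x_{k-1})-f(x_k)\ge\frac{\gamma_k^{3/2}}{77\sqrt{\bar L}}. \tag{6}$$

Let $\mu,M$ be the parameters accepted at $x_{k-1}$, and use Proposition 2.1. In case (N), the decrease is at least $\gamma_k^2/(27\mu)$, and $\mu\le2\sqrt{2\bar L\gamma_k}$. Since $54\sqrt2<77$, (6) follows. In case (C), the decrease is at least $\mu^3/(3M^2)$, and $\gamma_k\le3\mu^2/M$. The decrease is then at least $\gamma_k^{3/2}/(9\sqrt{3M})$, which also gives (6).

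Split the indices into consecutive blocks, starting a block at $0$ and at each slow index. Within a block, the gradient norm is at least halved at each step. A block starting at $k$ contains no index with gradient norm above $\varepsilon$ if $\gamma_k\le\varepsilon$. Otherwise it contains at most $\lceil\log_2(\gamma_k/\varepsilon)\rceil\le(\gamma_k/\varepsilon)^{3/2}$ such indices. Use the logarithmic bound for the first block, and sum (6) over the others. □

**Theorem 3.2.** *Let $\nabla f(x_\star)=0$ and let $\nabla^2f(x_\star)$ be positive definite. There is $\rho>0$ such that, if $\|x_{k_0}-x_\star\|\le\rho$ for some $k_0$, then $(x_k)$ converges q-quadratically to $x_\star$.*

*Proof.* Let $\lambda_\star=\lambda_{\min}(\nabla^2f(x_\star))$ and $e_k=\|x_k-x_\star\|$. If $e_k$ is small, then $\lambda_k\ge\lambda_\star/2$ and $\gamma_k=O(e_k)$. So the tracker is not advanced, rule (N) is used, and $\mu_k\le\bar L\gamma_k/\lambda_k=O(e_k)$. As in [14, Lemma 3.4],

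$$x_{k+1}-x_\star=(\nabla^2f(x_k)+\mu_kI)^{-1}\big[(\nabla^2f(x_k)+\mu_kI)(x_k-x_\star)-\nabla f(x_k)\big].$$

With a local Lipschitz constant $L$, Lemma 1.1 gives

$$e_{k+1}\le\frac2{\lambda_\star}\Big(\frac L2e_k^2+\mu_ke_k\Big)\le Ce_k^2,$$

where $C$ does not depend on $k$. Decrease $\rho$ so that $C\rho\le1/2$. □

We now turn to singular solutions. When $f$ has bounded sublevel sets, $(x_k)$ is bounded and $f(x_k)$ decreases to a finite limit $f_\infty$. By Theorem 3.1, $\gamma_k\to0$.

**Lemma 3.3.** *Suppose that $f$ is subanalytic with bounded sublevel sets, and that the tracker is advanced infinitely often. Then there is a last phase, and it contains infinitely many cycles.*

*Proof.* The loop T2 always terminates. Indeed, $F_{a,\nu}\ge f$ has bounded sublevel sets, so Proposition 1.3 forces the steps, and hence the gradients, of an infinite run to tend to zero. It therefore suffices to rule out infinitely many phases. Suppose that there are infinitely many.

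Let $K$ be a closed ball containing the unit neighborhood of $\Omega=\{x:f(x)\le f(x_0)+1\}$. Let $L>0$ be a Lipschitz constant of $\nabla^2f$ on $K$. The set $E$ of Proposition 1.4 is nowhere dense, so we can fix $a\in\mathbb Q^n\setminus E$, with its data $\nu_0,\kappa,d,\zeta_i$. Fix a multiple $r$ of $d$ with $r>\kappa$, and put

$$z_i(t)=\zeta_i(t^{r/d}).$$

Each $z_i$ is analytic near $0$. For small $t>0$, $z_i(t)$ is stationary for $F_{a,t^r}$, and the smallest singular value of the Hessian there is at least $t^{r\kappa}\ge t^{w-1}$. So Proposition 2.2 applies to each $z_i$. Letting $t\to0$ also gives $\nabla f(z_i(0))=0$.

Infinitely many phases $\ell$ use the pair $(r,a)$. We show that such a phase cannot end if $\ell$ is large. The implied constants below do not depend on $\ell$.

*The point produced by T2 is close to a path.* Let the phase start at iteration $k$, with $\tau=2^{-\ell-1}$ and $\nu=\tau^r$. Since T2 does not increase $F_{a,\nu}$, its output $y$ satisfies

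$$f(y)\le f(x_k)+\frac\nu2\|x_k-a\|^2=f(x_k)+O(\tau). \tag{7}$$

Thus $y\in\Omega$ for large $\ell$. Moreover $\|\nabla F_{a,\nu}(y)\|\le\nu^{4r}\le\nu^\kappa$, so $\sigma_{\min}(\nabla^2F_{a,\nu}(y))\ge\nu^\kappa$ by Proposition 1.4.

For large $\ell$ we have $\nu^{4r}\le\min\{\nu^\kappa/2,\nu^{2\kappa}/(4L)\}$. Item 2 of Lemma 1.2 then gives a stationary point of $F_{a,\nu}$ whose distance from $y$ is at most

$$2\nu^{4r-\kappa}\le\nu^{3r}=\tau^{3w}\le\tau^{2w+1}.$$

This point lies in $K$. Hence

$$\|y-z_i(\tau)\|\le\tau^{2w+1}\quad\text{for some }i. \tag{8}$$

*This path ends no higher than $f_\infty$.* By (7) and (8), $f(z_i(0))\le f(x_k)+O(\tau)$. As $\ell\to\infty$ we have $k\to\infty$, so the right-hand side tends to $f_\infty$. There are only finitely many numbers $f(z_i(0))$. Therefore, for large $\ell$, the path in (8) satisfies

$$f(z_i(0))\le f_\infty. \tag{9}$$

*Every cycle passes the test.* Suppose that a cycle starts with (8) and with $\tau\le2^{-\ell-1}$. By Proposition 2.2, (8) holds again for $(y^+,\tau^2)$, with the same $i$. In particular,

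$$\|y-z_i(0)\|=O(\tau),\qquad\|y^+-z_i(0)\|=O(\tau^2).$$

Using $\nabla f(z_i(0))=0$ and (9), we obtain

$$\|y^+-y\|=O(\tau),\qquad\|\nabla f(y^+)\|=O(\tau^2),\qquad f(y^+)\le f_\infty+O(\tau^2).$$

All iterates have value at least $f_\infty$, so (5) holds when $\ell$ is large. By induction on the cycles, the phase never ends. This is a contradiction. □

We can now prove the main result.

**Theorem 3.4.** *Let $f$ be subanalytic, with locally Lipschitz Hessian and bounded sublevel sets, and let $\Sigma$ be its set of stationary points. For every $x_0\in\mathbb R^n$ and $\delta>0$, Algorithm 1 either stops at a second-order stationary point or generates a sequence converging to such a point $x_\star$. In the latter case there are $C,c>0$ and an integer $P\ge1$, depending on $f$ and on the run, such that for all $k$*

$$\big(f(x_k)-f(x_\star)\big)+\|\nabla f(x_k)\|+\operatorname{dist}(x_k,\Sigma)\le C\exp\big(-c\,2^{k/P}\big). \tag{10}$$

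*In particular, as $\varepsilon\to0$, the left-hand side stays below $\varepsilon$ after $O(\log\log(1/\varepsilon))$ iterations, Hessian evaluations and linear systems.*

*Proof.* Let $K$ be a closed ball containing the unit neighborhood of the iterates, and let $L>0$ be a Lipschitz constant of $\nabla^2f$ on $K$. We distinguish two cases.

*Case 1: $\lambda_k^3\ge\gamma_k$ for infinitely many $k$.* For these $k$ we have $\gamma_k>0$, since the algorithm does not stop. Hence $\lambda_k>0$. Also $\gamma_k/\lambda_k^2\le\gamma_k^{1/3}\to0$ and $\gamma_k/\lambda_k\to0$.

For large such $k$, item 2 of Lemma 1.2 gives a stationary point within distance $2\gamma_k/\lambda_k$ of $x_k$. The smallest eigenvalue of the Hessian there is at least $\lambda_k-2L\gamma_k/\lambda_k>0$.

The stationary points in $K$ with positive definite Hessian form a discrete tame set, which is finite. One of them is therefore an accumulation point of $(x_k)$. Theorem 3.2 gives q-quadratic convergence, and (10) follows with $P=1$.

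*Case 2: the tracker is advanced at every large $k$.* By Lemma 3.3 there is a last phase. It need not be one of the phases analyzed in that lemma, so we use only the fact that all its cycles satisfy (5).

Let $r$ be the integer used in the last phase, and let $P=P(r)$. Cycle $j\ge0$ of this phase has parameter $\tau_j=\tau_0^{2^j}$, where $\tau_0\le1/4$. It starts from a point $y_j$ and proposes $y_{j+1}$ at some iteration $k_j$. For large $j$ we have $k_{j+1}=k_j+P$.

By the first inequality of (5), $(y_j)$ converges to a point $y_\star$, and

$$\|y_{j+1}-y_\star\|\le\sum_{i>j}\sqrt{\tau_i}\le2\tau_j .$$

The third inequality of (5) gives $f(y_\star)\le f_\infty$. Hence

$$f(y_{j+1})\le f_\infty+O(\tau_j). \tag{11}$$

The accumulation points of $(x_k)$ form a compact set of stationary points, on which $f=f_\infty$. Cover it by finitely many of the neighborhoods given by (S5). This shows that

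$$f(x_k)-f_\infty=O(\gamma_k). \tag{12}$$

Consider Step 5 at iteration $k_j$. If the proposal is accepted, or is rejected because of its function value, then $f(x_{k_j+1})\le f(y_{j+1})$. Otherwise $\gamma_{k_j+1}<\|\nabla f(y_{j+1})\|\le\tau_j$. By (11) in the first situation and (12) in the second,

$$f(x_{k_j+1})-f_\infty=O(\tau_j).$$

Since $(f(x_k))$ decreases and $k_j=jP+O(1)$, there is $c_1>0$ with

$$f(x_k)-f_\infty=O\big(\exp(-c_12^{k/P})\big).$$

Proposition 2.1 and (3) now give

$$\gamma_k=O(\|s_k\|),\qquad\|s_k\|=O\big((f(x_k)-f_\infty)^{1/3}\big).$$

Applying (S4) on $K$ to $\|\nabla f\|$ and $\operatorname{dist}(\cdot,\Sigma\cap K)$ gives $\operatorname{dist}(x_k,\Sigma)=O(\gamma_k^{1/N})$ for some $N$. These estimates prove (10), with $f_\infty$ in place of $f(x_\star)$.

It remains to prove that $(x_k)$ converges. We have just shown that $\sum_k\|s_k\|<\infty$. If only finitely many proposals are accepted, then $(x_k)$ is a Cauchy sequence. Otherwise, for large $k$, let $y_{j+1}$ be the last proposal accepted before iteration $k$. Then

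$$\|x_k-y_\star\|\le2\tau_j+\sum_{i>k_j}\|s_i\|,$$

and $j\to\infty$ as $k\to\infty$. So $x_k\to y_\star$. In either situation the limit $x_\star$ satisfies $f(x_\star)=f_\infty$, and it is second-order stationary by Theorem 3.1.

Finally, in both cases Step 3 uses a bounded number of trials, by (3). For large $k$ the tracker is either idle or solves at most one linear system per iteration. The count of linear systems therefore follows from (10). □

## 4 An example

Let $f(x)=|x|^p$ on $\mathbb R$, with $p>3$ rational, and let $x_0>0$. This function is semialgebraic and coercive, and its Hessian is locally Lipschitz. Its Łojasiewicz exponent is $1-1/p>2/3$. For $p=7/2$ it has no fourth derivative at the solution.

Consider the method of [14], with the Lipschitz estimate bounded below by $\delta>0$. Its parameter satisfies $\mu(\mu+f''(x))\ge\delta|f'(x)|$, and its stepsize is at most one. A step from $x>0$ therefore has length at most

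$$\min\Big\{\frac{x}{p-1},\ \sqrt{\frac{p\,x^{p-1}}\delta}\Big\}.$$

The iterates remain positive, and each is more than half the previous one. For small $\eta$, passing from $[2\eta,4\eta]$ to below $\eta$ thus takes at least a constant times $\eta^{-(p-3)/2}$ steps. Reaching $|f'|\le\varepsilon$ requires at least a constant times

$$\varepsilon^{-(p-3)/(2p-2)}$$

iterations, which is $\varepsilon^{-1/6}$ for $p=4$. The same holds for Step without the tracker. By Theorem 3.4, Algorithm 1 needs $O(\log\log(1/\varepsilon))$ iterations for every such $p$.

The example also shows why a fractional power is needed. For $p=4$ and $a>0$, the Tikhonov path solves $z=\nu^{1/3}((a-z)/4)^{1/3}$. It is analytic in $\nu^{1/3}$, but not differentiable in $\nu$ at $0$.

## 5 Final remarks

The iteration count $O(\log\log(1/\varepsilon))$, classically associated with a positive definite Hessian, holds for every coercive subanalytic function with locally Lipschitz Hessian. The price is at most one auxiliary operation per iteration. Rational anchors are used only to make the method deterministic. The proof of Lemma 3.3 also works with a single anchor outside the null set $E$, provided that every $r$ is tried infinitely often.

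The result has limitations.

- The r-order in (10) is $2^{1/P}$, which may be close to one.
- We have no bound on the constants, or on the iteration at which the last phase begins, that is uniform in $f$. This is why Theorem 3.4 is compatible with the lower bound of [4].
- Estimate (10) controls the distance to the stationary set. It gives the same rate for $\|x_k-x_\star\|$ when $x_\star$ is isolated, but we do not claim this otherwise.
- The interpolation nodes are extremely close together, so the analysis relies on exact arithmetic. We make no claim about floating-point performance.

Natural next questions are whether well-separated nodes give a stable version, and whether bounded sublevel sets can be replaced by bounded iterates.
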